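# A short proof of the excess risk bound for federated private fair classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Yu (2026) proposed FDP-Fair, a classifier for data held by several servers under privacy and demographic disparity constraints, and bounded its excess risk. We give a short proof of this bound under weaker distributional assumptions. We view the fair threshold as a quantile of one signed score, and locate its estimate by evaluating the disparity curve at two deterministic points. The only concentration inequalities needed are those of Hoeffding and Bernstein for real random variables. The proof also reveals a ratio bias that the earlier analysis omits. For the original algorithm, the stated rates hold under a restriction on the number of servers, which we show cannot be dropped. If the servers' messages are pooled before any ratio is taken, the same proof gives these rates for any number of servers.

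## 1 Introduction

A classifier trained on records from several institutions may have to meet two requirements at once. What each institution shares should be differentially private (Dwork et al., 2006), and the final rule should accept members of different groups at similar rates.

The statistical cost of each requirement has been studied. Auddy et al. (2025) obtain minimax rates for nonparametric classification under distributed privacy constraints. Under a bound on demographic disparity, the Bayes classifier is a group-wise thresholding rule (Zeng et al., 2024a). Its plug-in estimators are analysed by Zeng et al. (2024b) and Hou and Zhang (2024).

Xue and Yu (2026), henceforth XY, impose both requirements. Their main result, Theorem 2, splits the excess risk of FDP-Fair into the costs of estimating the regression functions and the threshold, each with a private and a non-private part. Their proof, the only one we know of, rests on sixteen auxiliary results. It controls the regression estimator in sup-norm through covering arguments, Dudley's integral and the Borell–TIS inequality. It controls the empirical disparity uniformly through Bousquet's inequality, symmetrisation and Doob's inequality. A further induction handles the monotonicity correction.

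Our proof draws on several earlier ideas. That pointwise exponential bounds suffice for plug-in rules is due to Audibert and Tsybakov (2007); see Rigollet and Vert (2009) for level sets. Estimated thresholds are treated under upper and lower mass conditions by Tong (2013) and Sadinle et al. (2019). Testing a monotone curve at a fixed point is the classical argument for sample quantiles, and XY also use it, following Hu et al. (2025). The ratio bias and its remedy correspond to the separate and combined ratio estimators of stratified sampling (Cochran, 1977, Chapter 6).

### 1.1 List of contributions

- We prove the excess risk and disparity bounds together, from two short lemmas (Appendix A). The estimated score is allowed to be inaccurate on a set of small measure, so no sup-norm bound is needed. Sampling error is controlled at only two thresholds, so no empirical process is needed. The monotonicity correction is a running minimum and is handled by one chain of inequalities.

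- The kernel need not be Lipschitz, and the margin condition is needed only at the optimal threshold.

- Theorem 2 of XY needs two corrections, described in Section 4.3. A sum in its bandwidth equation must be a minimum. Also, with very many servers the original algorithm can fail to return a classifier, with probability tending to one. A pooled version attains the stated rates with no restriction on the number of servers.

We do not consider the separate single-server algorithm of XY.

**Notation.** We write $[y]_0^1$ for the projection of $y$ onto $[0,1]$, and $\wedge$ for the minimum. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the constants in the assumptions. The symbols $\lesssim_{\log}$ and $\widetilde O_{\mathrm p}$ also hide powers of $\log n$, where $n$ is the total sample size.

## 2 Problem formulation

### 2.1 Setup and federated differential privacy

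Server $s\in\{1,\dots,S\}$ holds $N_s$ records, and $n=\sum_sN_s$. All records are independent copies of $(X,A,Y)\in[0,1]^d\times\{0,1\}^2$, where $A$ is the sensitive feature. Put $\pi_a=\mathbb P(A=a)$ and $\eta_a(x)=\mathbb P(Y=1\mid X=x,A=a)$.

Server $s$ has privacy parameters $\epsilon_s>0$ and $\delta_s\in(0,1/2]$, and we write $\ell_s=\log(1/\delta_s)$. Let $P$ and $P'$ be the laws of its transcript on two datasets that differ in one of its records. Federated differential privacy (FDP) requires $P(E)\le\exp(\epsilon_s)P'(E)+\delta_s$ for every server, every such pair and every event $E$.

### 2.2 Fairness-aware classification

A classifier $f(x,a)\in[0,1]$ gives the probability of predicting 1. Its misclassification error is $R(f)$, and its demographic disparity is
$$\mathrm{DD}(f)=\mathbb E\{f(X,1)\mid A=1\}-\mathbb E\{f(X,0)\mid A=0\}.$$

We treat both groups at once. On $[0,1]^d\times\{0,1\}$, define a measure of total mass 2 and a signed score by
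$$Q(E)=\sum_{a}\mathbb P\{(X,a)\in E\mid A=a\},\qquad z(x,a)=(2a-1)\pi_a\{2\eta_a(x)-1\}.$$
Let $f_t(x,a)=\mathbf 1\{(2a-1)(z(x,a)-t)\ge0\}$. This rule predicts 1 when $\eta_a(x)\ge 1/2+t(2a-1)/(2\pi_a)$. Its disparity is $D(t)=Q(a=1,z\ge t)+Q(a=0,z>t)-1$. Thus $D$ is non-increasing and
$$Q(z>t)-1\le D(t)\le Q(z\ge t)-1. \tag{1}$$

Given $\alpha\ge0$, let $\tau^*$ be the point of least modulus with $|D(\tau^*)|\le\alpha$. The target is the fair Bayes classifier $f^*=f_{\tau^*}$. In this notation, the fairness-aware excess risk of Zeng et al. (2024b) is
$$d_{\mathrm{fair}}(f,f^*)=\int|f-f^*|\,|z-\tau^*|\,\mathrm dQ=R(f)-R(f^*)+\tau^*\{\mathrm{DD}(f)-\mathrm{DD}(f^*)\}. \tag{2}$$
The second equality holds because the integrand equals $(f-f^*)\{\pi_a(1-2\eta_a)+\tau^*(2a-1)\}$.

## 3 The FDP-Fair classifier

We restate Algorithms 1–4 of XY. They use the functional Gaussian mechanism (Hall et al., 2013) and the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011).

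The inputs are probability vectors $(\nu_s)$ and $(\mu_s)$, a kernel $K$, a bandwidth $h\in(0,1)$, a depth $M\ge1$, and tolerances $\omega$ and $C_\rho\rho$. Put $K_h=h^{-d}K(\cdot/h)$, $\theta=2^{1-M}$ and $\mathcal G=\theta\mathbb Z\cap[-1,1]$. Server $s$ uses $n_s=\lceil N_s/2\rceil$ records for training and the other $\breve n_s$ for calibration. Of these, $n_{s,a}$ and $\breve n_{s,a}$ belong to group $a$. All noise variables are independent.

**S1. Estimation of the score.** Let $w^s_a$ be centred Gaussian with variance $32\log(5/\delta_s)/(n_s\epsilon_s)^2$. Let $W^s_{a,k}$ be measurable centred Gaussian processes with covariance $K\{(x-x')/h\}$, and put $\lambda_s=8\sqrt{2C_K\log(8/\delta_s)}/(\epsilon_sh^d)$, where $C_K\ge\sup K$. For $k\in\{0,1\}$, with $0^0=1$, the training records give
$$\widetilde p_{a,k}(x)=\sum_s\frac{\nu_s}{n_{s,a}}\Big\{\sum_{i:A^s_i=a}(Y_i^s)^kK_h(X^s_i-x)+\lambda_sW^s_{a,k}(x)\Big\}.$$
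Set
$$\widetilde\pi_a=\Big[\sum_s\nu_s\Big(\frac{n_{s,a}}{n_s}+w_a^s\Big)\Big]_0^1,\qquad \widetilde\eta_a=\Big[\frac{\widetilde p_{a,1}}{\widetilde p_{a,0}}\Big]_0^1,\qquad \widetilde z(x,a)=(2a-1)\widetilde\pi_a\{2\widetilde\eta_a(x)-1\}.$$

**S2. Binary trees.** At each level $j=1,\dots,M$, partition $[-1,1]$ into $2^j$ equal intervals, open on the right except for the last. For each group, server $s$ counts its calibration scores $\widetilde z(X,a)$ in every interval. To each count it adds centred Gaussian noise of variance
$$\sigma_s^2=M(4\ell_s+2\epsilon_s)/\epsilon_s^2.$$
For $t\in\mathcal G$, let $I_t=[t,1]$ if $t<1$, and let $I_1=\varnothing$. Let $T_{s,a}(t)$ be the sum of the noisy counts over the maximal tree intervals contained in $I_t$. The total $T_{s,a}(-1)$ uses the two level-one intervals, and every other tail uses at most one interval per level. Set
$$g(t)=\sum_a\sum_s\mu_s\frac{T_{s,a}(t)}{T_{s,a}(-1)}-1. \tag{3}$$

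**S3. Monotonicity correction.** If $g$ is non-increasing, set $F=g$. Otherwise set $F(t)=\min_{u\in\mathcal G,\,u\le t}g(u)+\omega$, and abort if $F(t)<g(t)-\omega$ for some $t$.

**S4. Threshold selection.** Call $t\in\mathcal G$ *admissible* if $\big||F(t)|-\alpha\big|\le C_\rho\rho$. If $|F(0)|\le\alpha$, set $\widetilde\tau=0$. Otherwise let $\widetilde\tau$ be an admissible point of least modulus, and abort if there is none. The output is
$$\widetilde f(x,a)=\mathbf 1\{(2a-1)(\widetilde z(x,a)-\widetilde\tau)\ge0\}.$$

We call this the *original version*. The *pooled version* replaces the factor $\nu_s/n_{s,a}$ in $\widetilde p_{a,k}$ by $\nu_s/n_s$, and replaces (3) by
$$g(t)=\sum_a\frac{\sum_s\mu_sT_{s,a}(t)/\breve n_s}{\sum_s\mu_sT_{s,a}(-1)/\breve n_s}-1. \tag{4}$$

*Remark 1.* We have made two conventions explicit. The estimates are projected onto $[0,1]$ and every score is counted, as the proof of Lemma 31 in XY presumes. The tails at $t=\pm1$, which their indexing does not cover, are given their natural values. The formula in S3 is the solution of their recursion $f_i=\min\{f_{i-1},g_i+\omega\}$.

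## 4 Theoretical properties

### 4.1 Assumptions

All constants below, including $\beta$ and $\gamma$, are positive.

**Assumption 1 (Class probability).** $\pi_0\wedge\pi_1\ge C_\pi$.

**Assumption 2 (Kernel smoothing).** The kernel is a continuous covariance function with $0\le K\le C_K$. There are functions $q_a$, possibly depending on $h$, with $C_p\le q_a\le C_p'$ and
$$\big|\mathbb E\{Y^kK_h(X-x)\mid A=a\}-\eta_a(x)^kq_a(x)\big|\le C_{\mathrm{adp}}h^\beta,\qquad x\in[0,1]^d,\quad a,k\in\{0,1\}.$$

**Assumption 3 (Margin and steepness).**

- **a.** $Q(|z-\tau^*|\le u)\le C_mu^\gamma$ for all $u>0$.
- **b.** If $\tau^*\ne0$, then $|D(\tau^*+u)-D(\tau^*)|\ge c_m|u|^\gamma$ for $|u|\le u_0$.

These follow from Assumptions 1–3 of XY. There, $\eta_a$ and the density $p_a$ of $X$ given $A=a$ are $\beta$-Hölder, $p_a$ is bounded below, and smoothing by $K_h$ approximates Hölder functions to order $h^\beta$. Applying this to $p_a$ and $\eta_ap_a$ gives Assumption 2 with $q_a=p_a$. Assumption 3a is their margin condition at the single level $\tau^*$, up to constants depending on $C_\pi$. Assumption 3b is their steepness condition.

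Both relaxations are useful. An even kernel loses a fixed share of its mass at the boundary of the cube, so the approximation property of XY cannot hold literally there as $h\to0$. Assumption 2 does hold for the Gaussian kernel and $\beta\le1$, with $q_a(x)=\mathbb E\{K_h(X-x)\mid A=a\}$. Also, a margin condition with $\gamma>1$ at all levels near $\tau^*$ would make $D$ locally constant, contradicting steepness. Assumption 3 allows $\gamma>1$.

Fix a failure probability $\eta\in(0,1/2)$, put $L=\log\{1/(h\eta)\}$, and define
$$r=h^\beta+\Big\{L\sum_s\nu_s^2\Big(\frac1{N_sh^d}+\frac{\ell_s}{N_s^2\epsilon_s^2h^{2d}}\Big)\Big\}^{1/2}+L\max_s\frac{\nu_s}{N_sh^d},$$
$$e=\Big\{\log(1/\eta)\sum_s\frac{\mu_s^2}{N_s}\Big\}^{1/2},\qquad v=\Big\{M^3\log(M/\eta)\sum_s\frac{\mu_s^2\sigma_s^2}{N_s^2}\Big\}^{1/2}.$$
These bound the score error, the calibration sampling error and the tree noise. The ratio bias is measured by $b=\sum_s\mu_s\sigma_s^2/N_s^2$ in the original version. For the pooled version, set $b=0$.

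**Assumption 4 (Sample sizes and tuning).** The following hold for a sufficiently large $C_0$, depending only on the constants in Assumptions 1–3.

- **a.** $N_s\wedge(N_s^2/\sigma_s^2)\ge C_0\log(S/\eta)$ for every $s$.
- **b.** $\omega\ge C_0(v+b)$, $\ \rho\ge r^\gamma+e+\omega+\theta^\gamma$ and $C_\rho\ge C_0$.
- **c.** If $\tau^*=0$, then $|D(0)|\le\alpha-C_0\rho$.

XY deduce their Theorem 2 from a finite-sample statement, their Proposition 21, which displays the logarithms suppressed in their main text. Parts a and c follow from its sample size and separation conditions, with sufficiently large constants. Its tuning, which we call *standard*, is
$$\omega=C_\omega v,\qquad \rho\asymp r^\gamma+e+v,\qquad\theta\asymp\rho^{1/\gamma},$$
with $C_\omega$ and then $C_\rho$ large. (In $v$, XY keep only the term $4M\ell_s/\epsilon_s^2$ of $\sigma_s^2$. This changes only constants when $\epsilon_s\lesssim\ell_s$.) Since the algorithm uses $\rho$ only through $C_\rho\rho$, we rescale $\rho$ by a constant to meet its lower bound in part b. Standard tuning then satisfies part b whenever $b\lesssim v$.

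### 4.2 Privacy and fairness control

Write $\Delta=r+\mathbf 1\{\tau^*\ne0\}\rho^{1/\gamma}$.

**Theorem 1.**

1. *If the kernel is as in Assumption 2 and $\epsilon_s\le8\ell_s$ for all $s$, the pooled version satisfies FDP.*
2. *Under Assumptions 1–4, with probability at least $1-\eta$, either version returns a classifier satisfying*
$$|\mathrm{DD}(\widetilde f)-\mathrm{DD}(f^*)|\lesssim\Delta^\gamma.$$
*In particular, $|\mathrm{DD}(\widetilde f)|\le\alpha+C\rho$ for a constant $C$.*

We make no privacy claim for the original version. Its noise amplitude $\lambda_s/n_{s,a}$ depends on the data, a case that the Gaussian mechanism does not cover.

### 4.3 Excess risk control

**Theorem 2.** *Under Assumptions 1–4, with probability at least $1-\eta$, either version returns a classifier satisfying the bounds in Theorem 1.2 and*
$$d_{\mathrm{fair}}(\widetilde f,f^*)\lesssim\Delta^{1+\gamma},\qquad \big|R(\widetilde f)-R(f^*)-d_{\mathrm{fair}}(\widetilde f,f^*)\big|\lesssim|\tau^*|\Delta^\gamma.$$

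Under standard tuning, $\Delta\lesssim r+\mathbf 1\{\tau^*\ne0\}(e+v)^{1/\gamma}$. This gives the finite-sample bound of XY with the same logarithms. To state their main theorem, define
$$r_0=h^\beta+\sqrt{\sum_s\frac{\nu_s^2}{N_sh^d}}+\max_s\frac{\nu_s}{N_sh^d}+\sqrt{\sum_s\frac{\nu_s^2}{N_s^2\epsilon_s^2h^{2d}}},\qquad e_0=\sqrt{\sum_s\frac{\mu_s^2}{N_s}}+\sqrt{\sum_s\frac{\mu_s^2}{N_s^2\epsilon_s^2}}.$$
Also put $u_s=N_s\wedge N_s^2\epsilon_s^2h^d$ and $u_s'=N_s\wedge N_s^2\epsilon_s^2$, with sums $U=\sum_su_s$ and $U'=\sum_su_s'$.

**Theorem 3 (Theorem 2 of XY, corrected).** *Suppose that Assumptions 1–3, 4a and 4c hold and that $\max_s\ell_s\lesssim_{\log}1$. Use standard tuning with $\eta=1/n$. For the original version only, suppose also that*
$$\sum_s\sigma_s^2/N_s^2\lesssim M^3. \tag{5}$$
*Then a classifier is returned with probability tending to one, and the following hold.*

1. *For any weights and bandwidth,*
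$$d_{\mathrm{fair}}(\widetilde f,f^*)=\widetilde O_{\mathrm p}\big(r_0^{1+\gamma}+\mathbf 1\{\tau^*\ne0\}\,e_0^{(1+\gamma)/\gamma}\big).$$
2. *If $\tau^*\ne0$, choose $\nu_s=u_s/U$, $\mu_s=u_s'/U'$ and $h^{-2\beta}\asymp(h^dU)\wedge(U')^{1/\gamma}$. Then*
$$d_{\mathrm{fair}}(\widetilde f,f^*)=\widetilde O_{\mathrm p}(h^{\beta(1+\gamma)}),\qquad |R(\widetilde f)-R(f^*)|=d_{\mathrm{fair}}(\widetilde f,f^*)+|\tau^*|\widetilde O_{\mathrm p}(h^{\beta\gamma}).$$
3. *If $\tau^*=0$, the conclusions of part 2 hold with the same formulas for the weights and $h^{-2\beta}\asymp h^dU$.*

*Remark 2 (The bandwidth).* XY print a sum where part 2 has a minimum. The minimum is what yields the four-term rate in their Corollary 3. With the sum, the case $S=\epsilon_1=\beta=\gamma=1$ would give the rate $n^{-1}$ in every dimension. That corollary and the minimax lower bound of Zeng et al. (2024b) both give $n^{-2/(2+d)}$.

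Condition (5) follows from Assumption 4a when $S$ is bounded. For identical servers with $\epsilon\lesssim1$, it reads $S\lesssim(N\epsilon)^2$ up to logarithms. It does not appear in XY, because the proof of their Lemma 27 replaces noisy denominators by comparable noise-free ones inside a signed sum. That step discards a bias which does not average out over servers. The next result shows that the condition cannot be dropped, and that the exponent 2 cannot be improved.

**Proposition 4.** *Let $X$ be uniform on $[0,1]$, let $A$ be an independent fair coin, and let $Y=1$ and $\alpha=1/2$. Fix $\kappa>2$ and take*
$$N_s=N,\quad S=\lceil N^\kappa\rceil,\quad\epsilon_s=1,\quad\delta_s=N^{-2},\quad\nu_s=\mu_s=1/S,\quad h=(SN^2)^{-1/4}.$$
*Use the Gaussian kernel and standard tuning with $\eta=1/n$. For large $N$, all hypotheses of Theorem 3.3 except (5) hold with $\beta=\gamma=1$. The original version aborts with probability tending to one as $N\to\infty$.*

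## 5 Conclusion

The guarantees for FDP-Fair follow from a pointwise bound on the score and two evaluations of a monotone curve. The kernel estimator enters only through Lemma 5, so any other score estimator with that property can replace it. With many servers, the counts should be pooled before they are divided.

# Appendices

Appendix A contains the whole proof of the risk and disparity bounds. Appendices B and C prove the two supplementary results. The standard facts we use are stated in Appendix D.

## A Disparity and excess risk control

### A.1 Proof of Theorems 1.2 and 2

We treat the original version here and the pooled version in Appendix A.4. We discard at most five events, each of probability at most $\eta/5$. The constants $C_1,C_2,C_3$ do not depend on $C_0$ or $C_\rho$.

By (1) and Assumption 3a,
$$|D(t)-D(\tau^*)|\le C_m|t-\tau^*|^\gamma,\qquad t\in\mathbb R. \tag{6}$$
If $\tau^*>0$, minimality and monotonicity give $D>\alpha$ on $[0,\tau^*)$, so $D(\tau^*)=\alpha$ by (6). Likewise, $D(\tau^*)=-\alpha$ if $\tau^*<0$. Since $|z|<1$, we have $D=-1$ on $[1,\infty)$ and $D=1$ on $(-\infty,-1]$. Hence $|\tau^*|<1$.

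**Step 1: Conditioning.** Before projection, $\widetilde\pi_a$ is a sum of independent bounded and Gaussian terms, with mean $\pi_a$. Hoeffding's inequality and Assumption 4a therefore give, with probability at least $1-\eta/5$,
$$n_{s,a}\ge C_\pi n_s/2,\qquad\breve n_{s,a}\ge C_\pi\breve n_s/2,\qquad|\widetilde\pi_a-\pi_a|\lesssim r\qquad\text{for all }s,a. \tag{7}$$
From now on we condition on values of the sensitive features and the $w_a^s$ for which (7) holds. The records remain independent, and those in group $a$ have the law of $(X,Y)$ given $A=a$.

**Step 2: The curve at a fixed point.** Let $\widehat D$ be the curve $g$ computed without tree noise. Lemmas 5 and 6 below show that, outside two events of probability at most $\eta/5$ each:

- the set $B=\{|\widetilde z-z|\ge C_1r\}$ has $Q(B)\le r^\gamma\wedge r^{1+\gamma}$;
- S3 does not abort, and $|F-\widehat D|\le2\omega$ on $\mathcal G$.

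Fix $t\in\mathcal G$. Given $\widetilde z$, the variable $\widehat D(t)+1$ is a sum of independent indicators with weights $\mu_s/\breve n_{s,a}$, and its mean is $Q(\widetilde z\in I_t)$. By Hoeffding's inequality, it is within a constant multiple of $e$ of this mean, with probability at least $1-\eta/5$. Outside $B$,
$$z\ge t+C_1r\ \Longrightarrow\ \widetilde z\in I_t\ \Longrightarrow\ z>t-C_1r.$$
Using (1) and $Q(B)+e+\omega\le\rho$, we obtain
$$D(t+C_1r)-C_2\rho\le F(t)\le D(t-C_1r)+C_2\rho. \tag{8}$$
We use (8) at no more than two deterministic points.

**Step 3: The search does not overshoot.** Let $t_0\in\mathcal G$ be $\tau^*$ rounded towards zero. By (8) and (6),
$$|F(t_0)-D(\tau^*)|\le C_m(\theta+C_1r)^\gamma+C_2\rho\le C_3\rho.$$
Take $C_0\ge C_3$. If $\tau^*=0$, Assumption 4c gives $|F(0)|\le\alpha$, so $\widetilde\tau=0$. Otherwise $|D(\tau^*)|=\alpha$, so $t_0$ is admissible. In both cases S4 does not abort, and $|\widetilde\tau|\le|\tau^*|$.

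**Step 4: The search does not stop early.** Suppose $\tau^*>0$. Define $u>0$ by $c_mu^\gamma=(C_\rho+C_2+1)\rho$, and let $t_1$ be the largest multiple of $\theta$ not exceeding $\tau^*-C_1r-u$.

If $u>u_0$, then $|\widetilde\tau-\tau^*|\le2\le2u/u_0$. If $u\le u_0$, we claim that $\widetilde\tau>t_1$. This is clear when $t_1<-1$. Otherwise $t_1\in\mathcal G$, and (8), Assumption 3b and S4 give
$$F(t_1)\ge D(\tau^*-u)-C_2\rho\ge\alpha+(C_\rho+1)\rho>F(\widetilde\tau).$$
The claim follows because $F$ is non-increasing. With Step 3, it yields $0\le\tau^*-\widetilde\tau\le C_1r+u+\theta$.

For $\tau^*<0$, reflect the choice of $t_1$ and use the upper bound in (8). In all cases,
$$|\widetilde\tau-\tau^*|\lesssim\mathbf 1\{\tau^*\ne0\}\rho^{1/\gamma}.$$

**Step 5: Risk and disparity.** Where $\widetilde f\ne f^*$, zero lies between $z-\tau^*$ and $\widetilde z-\widetilde\tau$. Outside $B$, this forces
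$$|z-\tau^*|\le C_1r+|\widetilde\tau-\tau^*|\lesssim\Delta.$$
On $B$ we use $|z-\tau^*|\le2$. Assumption 3a now gives
$$|\mathrm{DD}(\widetilde f)-\mathrm{DD}(f^*)|\le Q(\widetilde f\ne f^*)\lesssim\Delta^\gamma+Q(B)\lesssim\Delta^\gamma,$$
$$d_{\mathrm{fair}}(\widetilde f,f^*)=\int_{\{\widetilde f\ne f^*\}}|z-\tau^*|\,\mathrm dQ\lesssim\Delta^{1+\gamma}+Q(B)\lesssim\Delta^{1+\gamma}.$$
The remaining claims follow from (2) and $\Delta^\gamma\lesssim\rho$. ∎

### A.2 Upper bound on $Q(B)$

**Lemma 5.** *Under the conditioning of Step 1, there is a constant $C_1$ such that, with probability at least $1-\eta/5$,*
$$Q(|\widetilde z-z|\ge C_1r)\le h^{\beta(1+\gamma)}\le r^\gamma\wedge r^{1+\gamma}.$$

*Proof.* Fix $(x,a)$. By (7), each record contributes at most a constant multiple of $\max_s\nu_s/(N_sh^d)$ to $\widetilde p_{a,k}(x)$. Assumption 2 gives
$$\mathbb E\{K_h(X-x)^2\mid A=a\}\le C_Kh^{-d}\,\mathbb E\{K_h(X-x)\mid A=a\}\lesssim h^{-d}.$$
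So these contributions have total variance $\lesssim\sum_s\nu_s^2/(N_sh^d)$. The added noise is Gaussian with variance $\lesssim\sum_s\nu_s^2\ell_s/(N_s\epsilon_sh^d)^2$.

Apply Bernstein's inequality to the records and Hoeffding's to the noise, with $y=\log\{80/(\eta h^{\beta(1+\gamma)})\}\lesssim L$. Adding the bias from Assumption 2, we get
$$\varepsilon:=\max_{k\in\{0,1\}}|\widetilde p_{a,k}(x)-\eta_a(x)^kq_a(x)|\lesssim r,$$
except with probability $\eta h^{\beta(1+\gamma)}/10$.

If $\varepsilon\le C_p/2$, then
$$|\widetilde\eta_a(x)-\eta_a(x)|\le\frac{|\widetilde p_{a,1}(x)-\eta_a(x)\widetilde p_{a,0}(x)|}{\widetilde p_{a,0}(x)}\le\frac{4\varepsilon}{C_p}.$$
If $\varepsilon>C_p/2$, the final bound exceeds 1 and holds trivially. Also $|\widetilde z-z|\le|\widetilde\pi_a-\pi_a|+2|\widetilde\eta_a-\eta_a|$. So for large $C_1$, each point lies in $B$ with probability at most $\eta h^{\beta(1+\gamma)}/10$.

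Fubini's theorem gives $\mathbb E\,Q(B)\le\eta h^{\beta(1+\gamma)}/5$, and Markov's inequality proves the first bound. The second follows from $h^\beta\le1\wedge r$. ∎

### A.3 Upper bound on $|F-\widehat D|$

**Lemma 6.** *Under the conditioning of Step 1, with probability at least $1-\eta/5$, step S3 does not abort and $|F-\widehat D|\le2\omega$ on $\mathcal G$.*

*Proof.* Condition on everything except the tree noise. Fix $t,s,a$, put $m=\breve n_{s,a}$, and let $p$ be the fraction of these $m$ scores that lie in $I_t$. Write $T_{s,a}(-1)=m+\zeta$, where $\zeta\sim N(0,2\sigma_s^2)$ is the sum of the two level-one noises. Then
$$\frac{T_{s,a}(t)}{T_{s,a}(-1)}-p=\frac{\xi}{m+\zeta},\qquad\xi=T_{s,a}(t)-pT_{s,a}(-1).$$
Here $\xi$ is a linear combination of at most $M+1$ tree noises, with coefficients in $[-1,1]$. Hence $\mathbb E(\xi\mid\zeta)=c\zeta$, where $c\in[-1,1]$ is the average of the two level-one coefficients.

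Let $V_{s,a}(t)=\xi\,\mathbf 1\{|\zeta|\le m/2\}/(m+\zeta)$. By the symmetry of $\zeta$,
$$\mathbb E\,V_{s,a}(t)=-c\,\mathbb E\Big[\frac{\zeta^2}{m^2-\zeta^2}\mathbf 1\{|\zeta|\le m/2\}\Big]. \tag{9}$$
So $|\mathbb E\,V_{s,a}(t)|\lesssim\sigma_s^2/N_s^2$. Also $|V_{s,a}(t)|\le2|\xi|/m$, so $\|V_{s,a}(t)\|_{\psi_2}\lesssim\sqrt M\sigma_s/N_s$. These variables are independent over $(s,a)$. Hoeffding's inequality and a union bound over the $2^M+1$ grid points give, with probability at least $1-\eta/10$,
$$\max_{t\in\mathcal G}\Big|\sum_{s,a}\mu_sV_{s,a}(t)\Big|\lesssim b+\Big\{M\log(2^M/\eta)\sum_s\frac{\mu_s^2\sigma_s^2}{N_s^2}\Big\}^{1/2}\lesssim b+v.$$
By Assumption 4a, $|\zeta|\le m/2$ for all $(s,a)$ with probability at least $1-\eta/10$. On both events, Assumption 4b gives $|g-\widehat D|\le\omega$ on $\mathcal G$.

If $g$ is non-increasing, we are done. Otherwise, since $\widehat D$ is non-increasing, all grid points $u\le t$ satisfy $g(u)+\omega\ge\widehat D(u)\ge\widehat D(t)$. Therefore
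$$g(t)-\omega\le\widehat D(t)\le F(t)\le g(t)+\omega\le\widehat D(t)+2\omega,$$
which proves both claims. ∎

### A.4 The pooled version

Keep the conditioning of Step 1. Then $\widetilde\eta_a$ and $\widehat D$ have the same form as before. The weights in group $a$ become the probability vectors proportional to $\nu_sn_{s,a}/n_s$ and $\mu_s\breve n_{s,a}/\breve n_s$. By (7), these are at most $2/C_\pi$ times the old weights. So Lemma 5 and the sampling bound in Step 2 still hold.

In Lemma 6 there is now one error term $\xi/(m+\zeta)$ per group, with $m=\sum_s\mu_s\breve n_{s,a}/\breve n_s\ge C_\pi/2$. Each pooled count has noise variance
$$\sum_s\mu_s^2\sigma_s^2/\breve n_s^2\le9/\{C_0\log(1/\eta)\},$$
by Assumption 4a and $\breve n_s\ge N_s/3$. Thus $|\zeta|\le m/2$ for both groups with probability at least $1-\eta/10$, and each error is then at most $2|\xi|/m$. The Gaussian tail bound and the same union bound show that $2|\xi|/m\lesssim v$ for both groups and all $t$, except with probability $\eta/10$. So Lemma 6 holds with $b=0$, and the rest of Appendix A.1 is unchanged. ∎

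### A.5 Proof of Theorem 3

In the original version, the Cauchy–Schwarz inequality and (5) give
$$b\le\Big(\sum_s\frac{\mu_s^2\sigma_s^2}{N_s^2}\Big)^{1/2}\Big(\sum_s\frac{\sigma_s^2}{N_s^2}\Big)^{1/2}\lesssim v.$$
Hence Assumption 4b holds for both versions, and Theorem 2 applies.

Both $\sum_s\nu_s^2/N_s$ and $\sum_s\mu_s^2/N_s$ are at least $1/n$. In particular $\rho\gtrsim n^{-1/2}$, so $M\lesssim\log n$. If $h^d<1/n$, then $r_0\ge1$ and the bounds are trivial. Otherwise $L\lesssim\log n$, so $r\lesssim_{\log}r_0$. Since $\sigma_s^2\le M\{1+(4\ell_s+1)/\epsilon_s^2\}$, we also have $e+v\lesssim_{\log}e_0$. Therefore
$$\Delta\lesssim_{\log}r_0+\mathbf 1\{\tau^*\ne0\}e_0^{1/\gamma},$$
which proves part 1.

For the weights in parts 2 and 3, each of
$$\sum_s\frac{\nu_s^2}{N_sh^d},\qquad\max_s\frac{\nu_s}{N_sh^d},\qquad\sum_s\frac{\nu_s^2}{N_s^2\epsilon_s^2h^{2d}}$$
is at most $1/(h^dU)\lesssim h^{2\beta}$. Thus $r_0\lesssim h^\beta$. In part 2 we also have $e_0\le2(U')^{-1/2}\lesssim h^{\beta\gamma}$. In both cases $\Delta\lesssim_{\log}h^\beta$, and Theorem 2 gives the claims. ∎

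## B Failure with many servers

*Proof of Proposition 4.* Here $z=\pm1/2$, so $D(0)=0$ and $\tau^*=0$. Assumptions 1–3 hold with $q_a(x)=\int_0^1K_h(u-x)\,\mathrm du$. Since $Nh\to0$, the bandwidth solves $h^{-2}=hU$ for large $N$. Direct substitution gives
$$r\lesssim_{\log}h,\qquad\rho\to0,\qquad1\le\sigma_s^2\lesssim_{\log}1,\qquad\omega\lesssim_{\log}h^2\asymp N^{-1-\kappa/2}.$$
So Assumptions 4a and 4c hold for large $N$.

Condition as in Step 1, and on a score $\widetilde z$ satisfying Lemma 5. Let $J_{s,a}$ be the number of calibration scores of server $s$ and group $a$ in $[0,\theta)$. Then
$$g(\theta)-g(0)=\frac1S\sum_{s,a}\frac{\xi_{s,a}-J_{s,a}}{\breve n_{s,a}+\zeta_{s,a}}.$$
Here $\zeta_{s,a}$ is the noise in the total, and $\xi_{s,a}$ is a sum of $M-1$ noises from deeper levels minus the level-one noise of $[0,1]$. With probability tending to one, $|\zeta_{s,a}|\le\breve n_{s,a}/2$ for all $s,a$.

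For large $N$, scores in $[0,\theta)$ arise only on $B$, and $Q(B)\le h^2$. By Markov's inequality, the terms $J_{s,a}$ contribute $O_{\mathrm p}(h^2)$.

Truncate the noise terms as in Lemma 6. Formula (9) applies with $c=-1/2$. Since $\sigma_s\ge1$ and $\breve n_{s,a}/\sigma_s\to\infty$, each truncated term has mean at least $1/(2N^2)$ for large $N$. By Hoeffding's inequality, their weighted sum is within $\widetilde O_{\mathrm p}(S^{-1/2}N^{-1})=\widetilde O_{\mathrm p}(h^2)$ of its mean. Hence
$$g(\theta)-g(0)\ge N^{-2}-\widetilde O_{\mathrm p}(N^{-1-\kappa/2}).$$
As $\kappa>2$, this exceeds $2\omega$ with probability tending to one. Then $g$ is not non-increasing and $F(\theta)\le g(0)+\omega<g(\theta)-\omega$, so S3 aborts. ∎

## C Privacy guarantee

*Proof of Theorem 1.1.* We use the standard privacy loss calculation (Balle and Wang, 2018; Mirshani et al., 2019), and drop the index $s$ from the privacy parameters.

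In the pooled version, each message is a statistic plus Gaussian noise whose law does not depend on the data. Suppose that changing one record shifts the statistic by an element of norm $\chi>0$ in the reproducing kernel Hilbert space of the noise, with
$$\chi^2\le\epsilon^2/(2\ell+\epsilon).$$
By the Cameron–Martin formula, the log-likelihood ratio exceeds $\epsilon$ with probability at most
$$\exp\{-(\epsilon-\chi^2/2)^2/(2\chi^2)\}\le\exp\{\epsilon/2-\epsilon^2/(2\chi^2)\}\le\delta.$$
The message is therefore $(\epsilon,\delta)$-private.

In S2, at most $2M$ counts change, each by one. So $\chi^2\le2M/\sigma_s^2=\epsilon^2/(2\ell+\epsilon)$.

In S1, the two proportions contribute at most $\epsilon^2/(16\ell)$ to $\chi^2$. A record adds $K_h(X-\cdot)$ to at most two of the four kernel sums. In the space of $W^s_{a,k}$, such functions have squared norm at most $C_Kh^{-2d}$ and non-negative inner products. Replacing a record thus contributes at most $4C_Kh^{-2d}/\lambda_s^2\le\epsilon^2/(32\ell)$. The total is at most $3\epsilon^2/(32\ell)\le\epsilon^2/(2\ell+\epsilon)$, since $\epsilon\le8\ell$.

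If a training record changes, the second message is a post-processing of the first. If a calibration record changes, the first message is unaffected, and the second is private given the first. In both cases the transcript is $(\epsilon,\delta)$-private. ∎

## D Additional background

Let $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb E\exp(Z^2/t^2)\le2\}$. Up to absolute constants, this is at most $\|Z\|_\infty$, and it equals the standard deviation when $Z$ is centred Gaussian. Let the $Z_i$ be independent, let $y>0$, and let $C$ denote an absolute constant.

**Hoeffding's inequality** (Vershynin, 2018, Theorem 2.6.2 and Lemma 2.6.8). With probability at least $1-2\exp(-y)$,
$$\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|\le C\Big(y\sum_i\|Z_i\|_{\psi_2}^2\Big)^{1/2}.$$

**Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.4). With probability at least $1-2\exp(-y)$,
$$\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|\le C\Big(y\sum_i\operatorname{Var}Z_i\Big)^{1/2}+Cy\max_i\|Z_i\|_\infty.$$

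**Cameron–Martin formula** (Bogachev, 1998, Section 2.4; used only in Appendix C). Let $G$ be a centred Gaussian process, and let $\phi$ have norm $\chi$ in its reproducing kernel Hilbert space. The laws of $\phi+G$ and $G$ are equivalent. Under the first law, the log-likelihood ratio of the first to the second is $N(\chi^2/2,\chi^2)$.
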